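# A Necessary and Sufficient Condition for Cooperative Robust Output Regulation of Discrete-Time Linear Agents with Unknown Bounded Time-Varying Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the cooperative robust output regulation of discrete-time linear multi-agent systems whose relative output measurements arrive without time stamps, after unknown, link-dependent and arbitrarily fast varying delays. The followers satisfy the standard stabilizability, detectability and transmission zero conditions. They may be heterogeneous and exponentially unstable, and may have unknown constant input delays. All delays have a known bound, which can be of any size. The network ranges over a given compact shift-invariant class in which each member takes a bounded number of configurations and nonzero weights stay away from zero. We show that one decentralized nonlinear control law solves the problem for the whole class, for all sufficiently small plant perturbations, if and only if the problem can be solved for each member known in advance. In particular, suppose that the relative outputs are measured separately and that no ratio of two distinct unstable eigenvalues of the followers and the exosystem is a root of unity. Then joint connectivity is necessary and sufficient, whatever the delay bound. In contrast, no linear law gives uniform convergence under arbitrary delay variation once the communication delay bound times an exosystem frequency reaches $\pi$.

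## I. INTRODUCTION

In cooperative output regulation, a group of followers must track the output of a leader and reject the disturbances it generates, although most of them cannot see the leader. The feedforward design [3] estimates the leader's state by a distributed observer. The distributed internal model design [4] builds on [1], [2]. It works from relative measurements and tolerates perturbations of the plant.

Delays were brought into the internal model design by Lu and Huang [5] in continuous time and by Yan and Huang [6] in discrete time. In [6], the followers share one nominal model with no eigenvalue outside the unit circle, the graph is fixed, and there is one known input delay and one known communication delay. Multiple delays are left there as future work.

Other work relaxes some of these restrictions. Sufficient conditions for heterogeneous delay-free followers are given in [7]. Known constant delays on acyclic graphs are compensated in [8], and delayed synchronization under unknown constant delays is obtained in [9]. Unknown time-varying delays are allowed in [10]. The designs in [8]–[10] exchange controller variables among the agents. For delay-free jointly connected networks, [11] achieves leader-following consensus when the instability of the agents is below a network-dependent bound. For a single plant, a periodic controller can tolerate an unknown constant delay of any given bound [12].

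These results leave a basic question open. Suppose a follower receives only delayed relative outputs, and knows neither how old they are nor which neighbors contributed to them. How much delay, how fast a variation, and how much instability can be tolerated? We answer this question for the delay model of [6], in which the two outputs in a relative measurement are delayed together. We assume the standard regulator conditions, constant input delays, known delay bounds, and a class of networks that is admissible in the sense of Definition 2.1.

1. The only obstruction is a nondecaying free motion that some network in the class hides from a group of followers who listen to no other follower. Such a motion defeats even a controller that knows the network in advance. If there is none, a single decentralized law gives exponential regulation, with finite gain from noise, over the whole class (Theorem 4.1). It uses no time stamps, no exchange of controller states and no common time origin.
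2. If no ratio of distinct unstable eigenvalues is a root of unity, the condition reduces to joint connectivity for separate measurements, and also for summed measurements under further conditions (Theorem 4.2). The size of the delays and the degree of instability then impose no limit. For separate measurements on a fixed graph, we find the exact delay margin without the condition on ratios (Theorem 4.3).
3. Under arbitrary delay variation, linear laws fail once the communication delay bound times the frequency of an unstable mode reaches $\pi$ (Theorem 4.4).

To our knowledge, the first result is new even for one follower. It is a solvability result: the design is centralized, the controller is very large, and the tolerated perturbations may be very small.

Several ideas are borrowed. Signalling through the plant comes from decentralized control [13], [14], and relaying one's whole record is the full-information protocol of distributed computing [15]. Inputs that reveal an unobserved mode appear in [16]. The use of two distinct poles to cancel a clock offset appears in [17], and Skolem's theorem was applied to observability under data losses in [18]. The main new step is Lemma 4.4. It shows that, after a finite linear relay, the unstable state of each follower is a Lipschitz function of that follower's own measurements, and that one function serves all networks in the class.

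Section II states the problem and Section III converts it to a stabilization problem. Section IV contains the theorems, Section V gives examples, and Section VI concludes.

**Notation.** $\mathbb Z^+=\{0,1,\dots\}$, $\sigma(A)$ is the spectrum of $A$, $\mathrm{col}$ stacks its arguments, and $\otimes$ is the Kronecker product. We use the Euclidean norm and inner product for both vectors and matrices, so that $\|X\otimes Y\|=\|X\|\|Y\|$. An eigenvalue is called unstable if its modulus is at least $1$.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Graph

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. Fix integers $r_{com}\ge0$ and $\kappa\ge1$. A *network signal* $\theta$ assigns to each $t\in\mathbb Z^+$ a configuration $\theta(t)$ consisting of weights and delays
$$a_{ij}(t)\in\mathbb R^\kappa,\qquad r_{ij}(t)\in\{0,\dots,r_{com}\},\qquad 1\le i\le N,\quad 0\le j\le N,$$
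with $a_{ii}(t)=0$. The *union graph* of $\theta$ has the edge $(j,i)$ if $a_{ij}(t)\ne0$ for some $t$. We call $\theta$ *connected* if every follower is reachable from node $0$ in this graph. A set $U$ of followers is *closed at time $t$* if $a_{ij}(t)=0$ for all $i\in U$ and $j\notin U\cup\{0\}$.

**Definition 2.1.** A nonempty set $\Theta$ of network signals is *admissible* if there are numbers $0<\underline a\le\bar a$ and an integer $Q$ such that:

(a) every nonzero weight satisfies $\underline a\le\|a_{ij}(t)\|\le\bar a$;

(b) each $\theta\in\Theta$ takes at most $Q$ different values, which may depend on $\theta$;

(c) $\Theta$ is closed under the shift $\theta\mapsto\theta(\cdot+1)$ and under pointwise limits.

**Remark 2.1.** With completely arbitrary delays $r_{ij}(t)\le r_{com}$, each of the following classes is admissible:

- one fixed weighted graph;
- all fixed connected graphs with nonzero weights in $[\underline a,\bar a]$;
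- all switching graphs with weights in $\{0,1\}$ whose union over every interval of a given length is connected.

Thus samples may be repeated, lost or reordered.

### B. Problem Formulation

The followers and the leader are
$$
\begin{aligned}
x_i(t+1)&=\bar A_ix_i(t)+\bar B_iu_i(t-\tau_i)+\bar E_iv(t)+d_i(t), & y_i(t)&=\bar C_ix_i(t),\\
v(t+1)&=Sv(t), & y_0(t)&=-Fv(t),
\end{aligned}\tag{1}
$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^p$ and $v\in\mathbb R^q$, $q\ge1$. The input delays $\tau_i\in\{0,\dots,r_{con}\}$ are constant and unknown. Put $\tau=(\tau_1,\dots,\tau_N)$ and $r=r_{con}+r_{com}$. A vector $w$ collects the deviations of $\bar A_i,\bar B_i,\bar C_i,\bar E_i$ from their nominal values $A_i,B_i,C_i,E_i$.

The regulated outputs are $e_i=y_i-y_0$, with $e_0=0$ and $e=\mathrm{col}(e_1,\dots,e_N)$. Follower $i$ measures only the virtual regulated output
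$$
e_{vi}(t)=\sum_{j=0}^Na_{ij}(t)\otimes(e_i-e_j)\big(t-r_{ij}(t)\big)+d_i'(t).\tag{2}
$$
Note that $e_i-e_j=y_i-y_j$. The signals $d_i,d_i'$ are arbitrary bounded noises, and $\bar d$ denotes the supremum of their norms.

For $\kappa=1$, (2) is the usual weighted sum. We say that the measurements are *separate* if, for each $i$ and $t$, the nonzero vectors among $a_{i0}(t),\dots,a_{iN}(t)$ are linearly independent. This covers the case in which each neighbor has its own channel.

We use decentralized control laws
$$
\begin{aligned}
u_i(t)&=k_i(\nu_i(t),\zeta_i(t)),\\
\zeta_i(t+1)&=g_i(\nu_i(t),\zeta_i(t),e_{vi}(t)),\\
\nu_i(t+1)&=\nu_i(t)+1\pmod{P_i},
\end{aligned}\tag{3}
$$
where $\zeta_i$ is a real vector, $\nu_i$ is a counter, and $k_i,g_i$ are globally Lipschitz in their real arguments. Let $x_c(t)$ collect all $x_i(t)$ and $\zeta_i(t)$, the previous $r_{con}$ values of each $u_i$, and the previous $r_{com}$ values of each $e_i$. The initial values $x_c(0)$, $v(0)$ and $\nu_i(0)$ are arbitrary.

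**Definition 2.2.** The *cooperative robust output regulation problem over $\Theta$* is to find a law (3), an open neighborhood $W$ of $w=0$, and constants $c>0$ and $0<\rho<1$ with the following properties.

*Property 2.1.* If $v=0$, then for all $w\in W$, $\theta\in\Theta$, $\tau$, initial values and noises,
$$\|x_c(t)\|\le c\rho^t\|x_c(0)\|+c\bar d .$$

*Property 2.2.* For each $w\in W$ and $\tau$ there is a matrix $X_c$ such that, for all $\theta\in\Theta$, initial values and noises,
$$\|x_c(t)-X_cv(t)\|+\|e(t)\|\le c\rho^t\|x_c(0)-X_cv(0)\|+c\bar d .$$

We shall compare this problem with a much weaker one.

**Definition 2.3.** An *informed law* for a given $\theta$ lets $u_i(t)$ be an arbitrary function of $\theta$, of $t$, and of the measurements up to time $t$ of follower $i$ and of all followers from which $i$ is reachable in the union graph. It *regulates* if, with $\tau=0$ and no noise, $e(t)\to0$ for all initial values and all $w$ in some neighborhood of $0$.

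## III. A GENERAL FRAMEWORK

We place the internal model at the input of each follower. This lets the rest of the controller be nonlinear without disturbing the steady state.

Let $\psi$ be the minimal polynomial of $S$, of degree $n_\psi$. Let $\beta$ be its companion matrix with ones on the superdiagonal, and let $\gamma=(1,0,\dots,0)$, so that $(\gamma,\beta)$ is observable. Suppose $D_i\in\mathbb R^{m_i\times p}$ satisfies
$$
\det\begin{bmatrix}A_i-\lambda I&B_iD_i\\C_i&0\end{bmatrix}\ne0\quad\text{for all }\lambda\in\sigma(S).\tag{4}
$$
With $G=I_p\otimes\beta$ and $\Gamma_i=D_i(I_p\otimes\gamma)$, the *internal model* of follower $i$ is
$$
u_i(t)=\Gamma_iz_i(t)+\bar u_{i1}(t),\qquad z_i(t+1)=Gz_i(t)+\bar u_{i2}(t).\tag{5}
$$
A *stabilizer* is a system of the form (3), driven by $e_{vi}$ alone, whose output is $\bar u_i=\mathrm{col}(\bar u_{i1},\bar u_{i2})$. Together with (5), it forms a law of the form (3).

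**Lemma 3.1.** Suppose $S$ is invertible and (4) holds. If a law composed of (5) and stabilizers has Property 2.1, then it solves the problem.

*Proof:* Shrink $W$ so that it is bounded and (4) holds for the perturbed matrices. By Lemma A.1, for $w\in W$ there are $X_i,Y_i$ with
$$
X_iS=\bar A_iX_i+\bar B_iD_iY_i+\bar E_i,\qquad \bar C_iX_i+F=0.\tag{6}
$$
Form $Z_i$ by replacing each row $y$ of $Y_i$ with the rows $y,yS,\dots,yS^{n_\psi-1}$. Then $Z_iS=GZ_i$ and $\Gamma_iZ_i=D_iY_i$. Hence
$$x_i=X_iv,\qquad z_i=Z_iS^{\tau_i}v,\qquad u_i=D_iY_iS^{\tau_i}v,\qquad e_i=0,\qquad\bar u_i=0$$
satisfy (1) and (5) without noise for all $t\in\mathbb Z$. Let $X_cv(t)$ be the corresponding value of $x_c(t)$, with zeros in the entries of the stabilizers.

Subtract this trajectory from any closed-loop solution. The signals $e_i$, $e_{vi}$, $\bar u_i$ and the states of the stabilizers do not change. The result is therefore a closed-loop solution with $v=0$, in which $e_i=\bar C_i(x_i-X_iv)$. Applying Property 2.1 to it gives Property 2.2, with a larger $c$. $\square$

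To describe the system to be stabilized, put $\chi_i(t)=\mathrm{col}(x_i(t+\tau_i),z_i(t))$ and
$$
\mathcal A_i=\begin{bmatrix}A_i&B_i\Gamma_i\\0&G\end{bmatrix},\qquad
\mathcal B_i=\begin{bmatrix}B_i&0\\0&I\end{bmatrix},\qquad
\mathcal C_i=\begin{bmatrix}C_i&0\end{bmatrix}.
$$
For a matrix $h=(h_0,\dots,h_r)\in\mathbb R^{\kappa\times(r+1)}$, a sequence $s$ and a number $\mu\neq0$, write
$$(h*s)(t)=\sum_{b=0}^rh_b\otimes s(t-b),\qquad h[\mu]=\sum_{b=0}^rh_b\mu^{-b}.$$
Define matrices $h_{ij}(t)$ by the following identity in $s_1,\dots,s_N$, where $s_0=0$ and $\tau_0=0$:
$$
\sum_{j=1}^N(h_{ij}(t)*s_j)(t)=\sum_{j=0}^Na_{ij}(t)\otimes\big[s_i(t-r_{ij}(t)-\tau_i)-s_j(t-r_{ij}(t)-\tau_j)\big].\tag{7}
$$
These matrices depend only on $\theta(t)$ and $\tau$, and are uniformly bounded over an admissible class. For $j\ne i$ we have $\|h_{ij}(t)\|=\|a_{ij}(t)\|$.

For $v=0$ and $w=0$ we obtain the *augmented system*
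$$
\begin{aligned}
\chi_i(t+1)&=\mathcal A_i\chi_i(t)+\mathcal B_i\bar u_i(t)+\mathrm{col}(d_i(t+\tau_i),0),&&t\ge0,\\
e_{vi}(t)&=\sum_{j=1}^N(h_{ij}(t)*\mathcal C_j\chi_j)(t)+d_i'(t),&&t\ge r.
\end{aligned}\tag{8}
$$
Apart from a shift of the noise, the unknown delays and weights now enter only through the $h_{ij}(t)$.

## IV. MAIN RESULT

The following assumptions are in force throughout this section.

**Assumption 4.1.** Every pair $(A_i,B_i)$ is stabilizable and every pair $(C_i,A_i)$ is detectable.

**Assumption 4.2.** $\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&0\end{bmatrix}=n_i+p$ for every $i$ and every $\lambda\in\sigma(S)$.

**Assumption 4.3.** Every eigenvalue of $S$ has modulus at least $1$.

**Assumption 4.4.** $\Theta$ is admissible.

**Remark 4.1.** Assumptions 4.1–4.3 are the classical ones for a single delay-free plant [20]. Unlike [6], we place no upper bound on the eigenvalues of $A_i$ or $S$.

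Below, $c$ denotes constants that may change from line to line. They depend on the nominal data, on $\Theta$ and on the design, but not on $\theta$, $\tau$ or the signals.

**Lemma 4.1.** Matrices $D_i$ satisfying (4) exist. For any such choice, $(\mathcal A_i,\mathcal B_i)$ is stabilizable and $(\mathcal C_i,\mathcal A_i)$ is detectable.

*Proof:* For $\lambda\in\sigma(S)$, the columns of $\mathrm{col}(A_i-\lambda I,C_i)$ are independent by detectability. By Assumption 4.2, some $p$ columns of $\mathrm{col}(B_i,0)$ complete them to a basis. So each determinant in (4) is a nonzero polynomial in $D_i$, and a generic real $D_i$ works.

Stabilizability follows at once from the PBH test. For detectability, let $|\lambda|\ge1$, and let $\mathrm{col}(x,z)$ be annihilated by $\mathcal A_i-\lambda I$ and by $\mathcal C_i$. If $\lambda\notin\sigma(S)$, then $z=0$ and hence $x=0$. If $\lambda\in\sigma(S)$, then (4) gives $x=0$ and $(I_p\otimes\gamma)z=0$. Observability of $(\gamma,\beta)$ then gives $z=0$. $\square$

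Fix such $D_i$, and let $\mathcal U_i\neq\{0\}$ be the real invariant subspace of $\mathcal A_i$ belonging to its unstable eigenvalues. A *free motion* of follower $i$ is a sequence
$$
s_i(t)=\mathcal C_i\mathcal A_i^t\xi_i,\qquad t\in\mathbb Z,\quad\xi_i\in\mathcal U_i,\tag{9}
$$
where negative powers are taken on $\mathcal U_i$. Shifts of free motions are free motions. By detectability, $s_i(t)\to0$ only if $\xi_i=0$. By stabilizability, $\mathcal U_i$ lies in the reachable subspace of $(\mathcal A_i,\mathcal B_i)$. In particular, the transfer matrix of $(\mathcal A_i,\mathcal B_i,\mathcal C_i)$ is not identically zero.

**Definition 4.1.** A signal $\theta$ has a *hidden motion* if there are a set $U$ of followers, closed at all times, and free motions $s_j$, $j\in U$, not all zero, such that, with $s_0=0$,
$$
\sum_{j\in U\cup\{0\}}a_{ij}(t)\otimes(s_i-s_j)\big(t-r_{ij}(t)\big)=0\qquad\text{for all }i\in U,\ t\ge0.\tag{10}
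$$

The next lemma shows that robust regulation must cope with every free motion.

**Lemma 4.2.** Let $s_1,\dots,s_N$ be free motions and let $W$ be a neighborhood of $0$. There are two choices of $w\in W$ and of the initial data of (1) and (2), with the same $v(0)$ and the same past inputs, that have the following property. Without noise, the difference of the two errors $e_i(t)$, $t\ge-r_{com}$, equals $s_i(t)$ plus the nominal zero-state response to the difference of the two inputs $u_i$.

*Proof:* Write $\xi_i=\mathrm{col}(x_i^0,z_i^0)$. Choose a vector $v_*$ whose minimal polynomial with respect to $S$ is $\psi$. The vectors $S^tv_*$, $0\le t<n_\psi$, are independent. So there is a matrix $E_i'$ with $E_i'S^tv_*=B_i\Gamma_iG^tz_i^0$ for these $t$. Both sides obey the recurrence given by $\psi$, so equality holds for all $t\ge0$.

Take $v(0)=v_*/\varepsilon$ in both cases. In the first, let $w=0$, and let the initial states and past errors be zero. In the second, replace $E_i$ by $E_i+\varepsilon E_i'$, let $x_i(0)=x_i^0$, and let $e_i(t)=s_i(t)$ for $t<0$. For small $\varepsilon>0$, this perturbation lies in $W$. With equal inputs, the states differ by the first block of $\mathcal A_i^t\xi_i$. The claim follows by linearity. $\square$

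In the absence of hidden motions, free motions are visible on every window of a fixed length.

**Lemma 4.3.** Suppose no $\theta\in\Theta$ has a hidden motion. Then there are $T_0\ge1$ and $c$ with the following property. For any $\theta\in\Theta$, any $\tau$, any interval $J=\{t_1,\dots,t_1+T_0-1\}\subset\mathbb Z^+$, any nonempty $U$ closed throughout $J$, and any free motions (9),
$$
\max_{j\in U}\|\mathcal A_j^{t_1}\xi_j\|\le c\max_{i\in U,\ t\in J}\Big\|\sum_{j\in U}(h_{ij}(t)*s_j)(t)\Big\|.\tag{11}
$$

*Proof:* By shift invariance, it suffices to take $t_1=0$. Suppose (11) fails with $T_0=c=n$ for every $n$, and normalize each counterexample so that the left side equals $1$. Along a subsequence, $U$ and $\tau$ are constant, the $\xi_j$ converge to limits that are not all zero, and the network signals converge pointwise to some $\theta\in\Theta$.

For this $\theta$, the set $U$ is closed at all times and the limiting sums in (11) vanish for all $t\ge0$. By (7), the shifted motions $s_j(\cdot-\tau_j)$ form a hidden motion. This is a contradiction. $\square$

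### The relay

Assume now that there is no hidden motion. We describe an experiment in which the followers repeatedly write everything they have measured into their own outputs. Each number is sent on $r+1$ exponential carriers, so that the receiver obtains the product of that number with the unknown matrix $h_{ij}$.

Let $V$ be the span of the scalar components of all free motions, and let $n_0=\dim V$. Let $n_a$ be the largest dimension of the $\chi_j$. In $n_a$ steps, $(\mathcal A_j,\mathcal B_j)$ can be steered between any two points of its reachable subspace, by an input that is linear in the two points.

Starting at $t=0$, divide time into blocks $k=1,\dots,2N$. Block $k$ consists of $n_a$ steering instants, then $r$ waiting instants, and then a listening interval $I_k$ of length $T_k$. The *record* of follower $j$ after block $k$ is
$$R_j^k=\mathrm{col}\big(e_{vj}(t):t\in I_1\cup\dots\cup I_k\big)\in\mathbb R^{L_k},$$
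with entries $R^k_{j,\ell}$. The lengths are defined by $L_0=0$ and
$$
M_k=N(r+1)L_{k-1},\qquad T_k=T_0Q^2(n_0+M_k),\qquad L_k=L_{k-1}+\kappa pT_k.\tag{12}
$$

For block $k$, apply Lemma A.3 to $V$ and $I_k$ to obtain $M_k$ distinct positive *carriers*
$$\mu_{j\ell b},\qquad 1\le j\le N,\quad1\le\ell\le L_{k-1},\quad0\le b\le r.$$
We suppress their dependence on $k$. In choosing them, exclude the eigenvalues of the $\mathcal A_j$ and the finitely many points where one of the transfer matrices vanishes. There are then vectors $\omega_{j\ell b}$ such that
$$f_{j\ell b}=\mathcal C_j(\mu_{j\ell b}I-\mathcal A_j)^{-1}\mathcal B_j\omega_{j\ell b}\quad\text{has norm }1 .$$

Let $\phi_j$ be the response of $(\mathcal A_j,\mathcal B_j)$ to $\bar u_j$ from $\phi_j(0)=0$. During the steering instants of block $k$, follower $j$ brings $\phi_j$ onto the trajectory
$$
\phi_j(t)=\sum_{\ell,b}R^{k-1}_{j,\ell}\,\mu_{j\ell b}^t\,(\mu_{j\ell b}I-\mathcal A_j)^{-1}\mathcal B_j\omega_{j\ell b},
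$$
which lies in the reachable subspace. For the rest of the block, it keeps $\phi_j$ on this trajectory by applying $\bar u_j(t)=\sum_{\ell,b}R^{k-1}_{j,\ell}\mu_{j\ell b}^t\omega_{j\ell b}$. All these inputs are fixed linear functions of its own earlier measurements.

An *ideal run* is a run of this relay on (8), without noise, with $\theta\in\Theta$ and $\chi_j(0)=\xi_j\in\mathcal U_j$ for all $j$. In an ideal run, with $s_j$ given by (9), we have for $t\in I_k$
$$
e_{vi}(t)=\sum_j(h_{ij}(t)*s_j)(t)+\sum_{j,\ell,b}R^{k-1}_{j,\ell}\,\mu_{j\ell b}^t\;h_{ij}(t)[\mu_{j\ell b}]\otimes f_{j\ell b}.\tag{13}
$$

**Lemma 4.4.** Suppose no $\theta\in\Theta$ has a hidden motion. There is $c_0$ such that any two ideal runs, with data $(\xi,\theta,\tau)$ and $(\tilde\xi,\tilde\theta,\tilde\tau)$, satisfy
$$
\|\xi_i-\tilde\xi_i\|\le c_0\|R_i^{2N}-\tilde R_i^{2N}\|,\qquad i=1,\dots,N.\tag{14}
$$

*Proof:* Call $t\in I_k$ *frequent* if the value of the pair $(\theta,\tilde\theta)$ at $t$ occurs at least $n_0+M_k$ times in $I_k$. The pair takes at most $Q^2$ values, so fewer than $Q^2(n_0+M_k)$ instants of $I_k$ are not frequent. By (12), $I_k$ consists of $Q^2(n_0+M_k)$ disjoint intervals of length $T_0$. One of them, denoted by $J_k$, contains only frequent instants.

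*Step 1: what one block reveals.* Let $\alpha\in\mathbb R$ and suppose $\|R_i^k-\alpha\tilde R_i^k\|\le\epsilon$. We claim that, for all $t\in J_k$ and all followers $j$,
$$
\|h_{ij}(t)\otimes R_j^{k-1}-\alpha\,\tilde h_{ij}(t)\otimes\tilde R_j^{k-1}\|\le c\epsilon,\tag{15}
$$
$$
\Big\|\sum_j(h_{ij}(t)*s_j)(t)-\alpha\sum_j(\tilde h_{ij}(t)*\tilde s_j)(t)\Big\|\le c\epsilon,\tag{16}
$$
with $c$ independent of $\alpha$.

Let $J$ be the set of instants of $I_k$ at which $(\theta,\tilde\theta)$ has the same value as at $t$. On $J$, the matrices $h_{ij}$ and $\tilde h_{ij}$ are constant. By (13), each component of $e_{vi}-\alpha\tilde e_{vi}$ agrees on $J$ with an element of $V$ plus a combination of the carrier sequences. The vector coefficient of the carrier $\mu_{j\ell b}$ is
$$\big(R^{k-1}_{j,\ell}h_{ij}-\alpha\tilde R^{k-1}_{j,\ell}\tilde h_{ij}\big)[\mu_{j\ell b}]\otimes f_{j\ell b}.$$
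Since $|J|\ge n_0+M_k$, Lemma A.3 bounds all these coefficients by $c\epsilon$. For fixed $j$ and $\ell$, we have thus bounded a polynomial in $\mu^{-1}$ of degree at most $r$ at $r+1$ distinct points. Inverting the Vandermonde matrix gives (15). Subtracting the carrier terms from $e_{vi}(t)-\alpha\tilde e_{vi}(t)$ gives (16).

*Step 2: going upstream.* Fix a follower $i_0$ and $K\in\{N,2N\}$, and put $\epsilon=\|R_{i_0}^K-\tilde R_{i_0}^K\|$. We construct an index $k>K-N$, a set $U\ni i_0$ that is closed for $\theta$ throughout $J_k$, and numbers $\alpha_i$ with
$$
\alpha_{i_0}=1,\qquad|\alpha_i|\le c,\qquad\|R_i^k-\alpha_i\tilde R_i^k\|\le c\epsilon\quad(i\in U).\tag{17}
$$

Start with $k=K$ and $U=\{i_0\}$, for which (17) holds. If $U$ is closed throughout $J_k$, stop. Otherwise there are $t\in J_k$, $i\in U$ and a follower $j\notin U$ with $\|h_{ij}(t)\|\ge\underline a$. Apply (15) with $\alpha=\alpha_i$, and take the inner product of the first Kronecker factor with $h_{ij}(t)/\|h_{ij}(t)\|^2$. This gives
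$$\|R_j^{k-1}-\alpha_j\tilde R_j^{k-1}\|\le c\epsilon,\qquad\alpha_j:=\alpha_i\frac{\langle h_{ij}(t),\tilde h_{ij}(t)\rangle}{\|h_{ij}(t)\|^2},$$
and $|\alpha_j|\le c$. Add $j$ to $U$ and replace $k$ by $k-1$. Earlier records are subvectors of later ones, so (17) still holds. The set of all followers is closed, so the process stops after at most $N-1$ additions.

*Step 3: the record bounds the state.* Take $K=N$, and let the second run have $\tilde\xi=0$, so that its free motions and records vanish. By (16), (17) and the closedness of $U$, the right side of (11) on $J_k$ is at most $c\epsilon$. The instants in $J_k$ are bounded by the design, and $\mathcal A_j$ is invertible on $\mathcal U_j$. Hence $\|\xi_{i_0}\|\le c\epsilon$. Therefore, in every ideal run,
$$
\|\xi_j\|\le c\|R_j^N\|,\qquad j=1,\dots,N.\tag{18}
$$

*Step 4: two arbitrary runs.* Take $K=2N$ in Step 2, so that $k-1\ge N$. Put $\alpha_j=0$ for $j\notin U$. For $i\in U$ and $t\in J_k$, suppress the argument $t$ and let
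$$\Delta_{ij}=\alpha_i\tilde h_{ij}-\alpha_jh_{ij}.$$
Then
$$\Delta_{ij}\otimes\tilde R_j^{k-1}=\big(\alpha_i\tilde h_{ij}\otimes\tilde R_j^{k-1}-h_{ij}\otimes R_j^{k-1}\big)+h_{ij}\otimes\big(R_j^{k-1}-\alpha_j\tilde R_j^{k-1}\big).$$
The first term has norm at most $c\epsilon$ by (15). The second has norm at most $c\epsilon$ by (17) if $j\in U$, and it vanishes by closedness if $j\notin U$. Applying (18) to the second run, we obtain
$$
\|\Delta_{ij}\|\,\|\tilde\xi_j\|\le c\|\Delta_{ij}\|\,\|\tilde R_j^{k-1}\|\le c\epsilon.\tag{19}
$$
Using closedness once more,
$$\sum_{j\in U}h_{ij}*(s_j-\alpha_j\tilde s_j)=\Big(\sum_jh_{ij}*s_j-\alpha_i\sum_j\tilde h_{ij}*\tilde s_j\Big)+\sum_j\Delta_{ij}*\tilde s_j .$$
By (16) and (19), this has norm at most $c\epsilon$ for all $i\in U$ and $t\in J_k$. Lemma 4.3, applied to the free motions $s_j-\alpha_j\tilde s_j$, gives $\|\xi_j-\alpha_j\tilde\xi_j\|\le c\epsilon$ for $j\in U$. Taking $j=i_0$ proves (14). $\square$

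The proof does not identify the weights, the delays or the other followers' states. The factors $\alpha_j$ absorb these ambiguities, and only $\alpha_{i_0}=1$ matters.

**Theorem 4.1.** Under Assumptions 4.1–4.4, the following statements are equivalent for any $r_{con}$.

(i) The cooperative robust output regulation problem over $\Theta$ is solvable.

(ii) For each $\theta\in\Theta$, some informed law regulates.

(iii) No $\theta\in\Theta$ has a hidden motion.

*Proof:* (i)⇒(ii). A law (3) with a fixed initial state is an informed law.

(ii)⇒(iii). Suppose $\theta$ has a hidden motion on $U$. Put $s_j=0$ for $j\notin U$, and apply an informed law in the two cases of Lemma 4.2. Since $U$ is closed at all times, the inputs of its members depend only on measurements made in $U$.

Suppose these inputs agree in the two cases before time $t$. Then the errors in $U$ differ by $s_j$ up to time $t$. By (10), the measurements in $U$ agree up to time $t$, and so the inputs also agree at time $t$. By induction, the errors differ by $s_j$ forever. Some $s_j$ does not tend to zero, so the law does not regulate.

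(iii)⇒(i). We construct stabilizers and verify Property 2.1.

*Step 1: the estimator.* Fix an orthonormal basis of $\mathcal U_i$. Following McShane [19], define $\Phi_i:\mathbb R^{L_{2N}}\to\mathcal U_i$ coordinatewise by
$$
\Phi_i(R)_\ell=\inf\big\{\xi_{i,\ell}+c_0\|R-R_i^{2N}\|\big\},
$$
where the infimum is over all ideal runs. By (14), the infimum is finite, $\Phi_i$ is globally Lipschitz, and $\Phi_i(R_i^{2N})=\xi_i$ in every ideal run. In particular, $\Phi_i(0)=0$.

*Step 2: the stabilizers.* Let $T$ be the total length of the $2N$ blocks plus $n_a$. Choose distinct primes $P_1,\dots,P_N>T+r$. Stabilizer $i$ treats its counter $\nu_i$ as the time and repeats the following cycle.

1. It performs its part of the relay, writing the measurements into a memory of size $L_{2N}$.
2. In the next $n_a$ steps, it steers $\phi_i$ to $\phi_i(T)=-\mathcal A_i^{\,T}\Phi_i(R_i^{2N})$, where the superscript is a power. It clears the memory in the last of these steps.
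3. It applies $\bar u_i=0$ until the counter returns to zero.

This system has the form (3). By the Chinese remainder theorem, whatever the initial counters, all counters vanish together at the times
$$t_n=t_0+nP,\qquad P=P_1\cdots P_N,\qquad0\le t_0<P .$$

*Step 3: the effect of $w$.* Let $v=0$ and $\|w\|\le1$. All maps in the closed loop have linear growth, so
$$
\|x_c(t+1)\|\le c(\|x_c(t)\|+\bar d).\tag{20}
$$
Move the terms containing $w$ into the noises. Then, with the time origin moved to $t_n$, system (8) holds up to time $t_{n+1}$. By (20), its noises are bounded by
$$\delta_n=c\big(\bar d+\|w\|\,\|x_c(t_n)\|\big).$$
Split $\chi_i(t_n)=\xi_i+\chi_i^s(t_n)$ along $\mathcal U_i$ and the stable subspace of $\mathcal A_i$. On the product of the stable subspaces, choose a norm in which $\mathrm{diag}(\mathcal A_i)$ is a contraction with factor $\rho_0<1$. Let $\eta_n$ be the size of $\chi^s(t_n)$ in this norm.

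*Step 4: the stable part.* The interval from $t_n$ to $t_{n+1}$ is a union of complete cycles of each stabilizer. The forced response to one cycle ends in $\mathcal U_i$, whatever was measured during it. The control therefore contributes nothing to $\chi^s(t_{n+1})$, and
$$
\eta_{n+1}\le\rho_0\eta_n+c\delta_n.\tag{21}
$$

*Step 5: the whole state.* At time $t_n$ all followers start the relay together. During the relay, the closed loop is linear with uniformly bounded coefficients. The records depend linearly on $\chi(t_n)$ and the noises. They do not depend on earlier data, because listening starts at least $r$ steps after $t_n$.

Hence the records differ by at most $c(\eta_n+\delta_n)$ from those of the ideal run with data $(\xi,\theta(\cdot+t_n),\tau)$. By Step 1, $\|\Phi_i(R_i^{2N})-\xi_i\|\le c(\eta_n+\delta_n)$. Up to a noise term of size $c\delta_n$, the state $\chi_i(t_n+T)$ equals
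$$\mathcal A_i^{\,T}\big(\xi_i+\chi_i^s(t_n)-\Phi_i(R_i^{2N})\big).$$
So $\|\chi(t)\|\le c(\eta_n+\delta_n)$ for $t_n+T\le t\le t_n+T+r$, an interval on which $\bar u=0$. At its last instant the memories are zero, and all other entries of $x_c$ are bounded linear functions of these values of $\chi$. By (20),
$$
\|x_c(t_{n+1})\|\le c(\eta_n+\delta_n).\tag{22}
$$

*Step 6: small gain.* Write $b_n=\|x_c(t_n)\|$. By (21) and (22), there is $c_1>0$ with
$$\eta_{n+1}\le\rho_0\eta_n+c_1(\bar d+\|w\|b_n),\qquad b_{n+1}\le c_1(\eta_n+\bar d+\|w\|b_n).$$
Put $\varepsilon=(1-\rho_0)/(2c_1)$ and $\rho_1=(1+\rho_0)/2$. Let $W$ be defined by $\|w\|<1$ and $(1+\varepsilon)c_1\|w\|<\rho_1\varepsilon$. For $w\in W$,
$$\eta_{n+1}+\varepsilon b_{n+1}\le\rho_1(\eta_n+\varepsilon b_n)+(1+\varepsilon)c_1\bar d .$$
Inequality (20) gives $\eta_0+\varepsilon b_0\le c(\|x_c(0)\|+\bar d)$, and it bounds $x_c$ before $t_0$ and between the times $t_n$. Property 2.1 follows with $\rho=\rho_1^{1/P}$. Lemma 3.1 now gives (i). $\square$

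We next make condition (iii) explicit. Let $\Lambda$ be the set of unstable eigenvalues of $S,A_1,\dots,A_N$. Call $\Lambda$ *nondegenerate* if no ratio of two distinct elements is a root of unity. Repeated eigenvalues and Jordan blocks are allowed.

**Theorem 4.2.** Let Assumptions 4.1–4.4 hold and let $\Lambda$ be nondegenerate. Suppose that one of the following holds throughout $\Theta$.

(a) The measurements are separate.

(b) The weights are nonnegative scalars, and $r_{ij}(t)$ does not depend on $j$.

(c) The weights are nonnegative scalars from a finite set, and $\Lambda$ avoids the exceptional set $\mathcal X$ defined in the proof.

Then the problem over $\Theta$ is solvable if and only if every $\theta\in\Theta$ is connected.

The set $\mathcal X$ is finite and depends only on $N$, $r_{com}$ and the set of weights. It contains no positive real number. If the weights are rational, it contains no transcendental number.

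*Proof:* Suppose $\theta$ is not connected, and let $U$ be the set of followers that are not reachable from node $0$. No edge enters $U$ from outside. Solve the nominal equations (6) with $\bar E_i$ replaced by $0$ and $F$ replaced by any $F'\ne0$. Then
$$\mathcal A_i\,\mathrm{col}(X_i,Z_i)=\mathrm{col}(X_i,Z_i)S,\qquad\mathcal C_i\,\mathrm{col}(X_i,Z_i)=-F'.$$
Thus, if $F'v_0\ne0$, the sequence $-F'S^tv_0$ is a nonzero free motion of every follower. Assigning it to all members of $U$ gives a hidden motion.

Conversely, suppose all signals are connected and some $\theta$ has a hidden motion on $U$. Call a configuration *recurrent* if $\theta$ takes it infinitely often. Some tail of $\theta$ takes only recurrent values and belongs to $\Theta$. So the union graph of the recurrent configurations is connected.

Freeze the weights and delays in (10) at a recurrent configuration. Each component of the left side becomes an exponential polynomial with bases in $\Lambda$ and infinitely many zeros. By Lemma A.2, it vanishes identically.

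Choose $\lambda\in\Lambda$ occurring in some $s_j$, and let $m$ be the largest integer such that $t^m\lambda^t$ occurs in some $s_j$. Let $\pi_j\in\mathbb C^p$ be its coefficient in $s_j$, with $\pi_0=0$. The $\pi_j$ are not all zero, and every recurrent configuration satisfies
$$
\sum_{j\in U\cup\{0\}}\lambda^{-r_{ij}}a_{ij}\otimes(\pi_i-\pi_j)=0,\qquad i\in U.\tag{23}
$$

In case (a), (23) gives $\pi_i=\pi_j$ along every edge into a member of $U$. Connectivity then forces all $\pi_j$ to vanish, a contradiction.

In case (b), divide (23) by the common power of $\lambda$, so that its coefficients are nonnegative. Take the real or imaginary part of one component of the $\pi_j$, with a sign chosen so that its maximum over $U$ is positive. By (23), every neighbor of a maximizing node is also maximizing. Following a path backwards to node $0$ contradicts $\pi_0=0$.

In case (c), there are finitely many choices of a set of configurations with connected union graph and a set $U$ closed in each of them. Let $\mathcal X$ consist of the $\lambda\ne0$ for which one of the resulting systems (23) has a nonzero solution. The maximum argument just given shows that $\mathcal X$ contains no positive real number. In particular, each system has full column rank at $\lambda=1$, so one of its maximal minors is a nonzero polynomial in $\lambda^{-1}$. Hence $\mathcal X$ is finite, and it consists of algebraic numbers if the weights are rational. Since $\lambda\notin\mathcal X$, we again have a contradiction.

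Theorem 4.1 completes the proof. $\square$

**Remark 4.2.** If every $\theta\in\Theta$ is constant, the frozen sequences vanish for all $t\geq0$, and nondegeneracy is not needed. Case (b) then covers the setting of [6], by a nonlinear law and without its upper bounds on the eigenvalues.

When $\Lambda$ is degenerate, the delay margin can be finite.

**Theorem 4.3.** Let Assumptions 4.1–4.3 hold. Fix a connected weighted graph with separate measurements, and let $\Theta$ consist of all delay signals bounded by $r_{com}$ on this graph. The problem is solvable if and only if no follower has a nonzero free motion that vanishes at least once in every $r_{com}+1$ consecutive instants of $\mathbb Z^+$.

*Proof:* Given a hidden motion, take a path from node $0$ to a member of $U$ with nonzero motion. The path lies in $U\cup\{0\}$. Let $i$ be its first node with $s_i\ne0$, and let $j$ be the preceding node. Since the measurements are separate, (10) gives $s_i(t-r_{ij}(t))=0$ for all $t\ge0$. So $s_i$ has the stated zeros.

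Conversely, let $s$ be such a motion of follower $i$, and put $s_i=s(\cdot+r_{com})$. For each $t\ge0$, choose one delay $r(t)\le r_{com}$ with $s_i(t-r(t))=0$, and use it on all links. With all other motions zero, this is a hidden motion on the set of all followers. Now apply Theorem 4.1. $\square$

The last theorem shows that nonlinearity cannot be avoided in general. Its proof is a form of the convexification argument familiar from switched linear systems.

**Theorem 4.4.** Let Assumptions 4.1–4.3 hold. Suppose $\Theta$ contains, for some fixed weights, all signals with a common delay $r_{ij}(t)=r(t)\in\{0,\dots,r_{com}\}$. Suppose also that
$$r_{com}|\arg\lambda|\ge\pi\quad\text{for some }\lambda\in\Lambda,\qquad\arg\lambda\in(-\pi,\pi].$$
Then no causal linear law achieves $e(t)\to0$ uniformly in $\theta\in\Theta$ for each initial value and each $w$ near $0$. This holds even if the law is time-varying and each follower has access to all $e_{vj}$.

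*Proof:* The arguments of $1,\lambda^{-1},\dots,\lambda^{-r_{com}}$ advance in steps of at most $\pi$ through a total angle of at least $\pi$. These points therefore lie in no open half-plane bounded by a line through the origin. So there are probabilities $p_0,\dots,p_{r_{com}}$ with $\sum_bp_b\lambda^{-b}=0$.

Some follower $i$ has a nonzero free motion $s_i(t)=\operatorname{Re}(f\lambda^t)$, obtained from an eigenvector of $\mathcal A_i$. It satisfies $\sum_bp_bs_i(t-b)=0$ for all $t$. Set the other motions to zero. Run the two cases of Lemma 4.2 with the same controller initial state and the same delays $r(t)$, drawn independently with distribution $(p_b)$. Let $\Delta$ denote the difference between the two cases.

Suppose $\mathbb E\,\Delta u=0$ before time $t$. Then $\mathbb E\,\Delta e_j=s_j$ up to time $t$ for all $j$. Each delay $r(t')$ is independent of the errors up to time $t'$, so $\mathbb E\,\Delta e_{vj}=0$ up to time $t$. Linearity of the law gives $\mathbb E\,\Delta u(t)=0$. By induction, $\mathbb E\,\Delta e_i(t)=s_i(t)$ for all $t$. This does not tend to zero, which rules out uniform convergence. $\square$

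**Remark 4.3.** Condition (b) of Definition 2.1 cannot be dropped from Theorem 4.1. Take one follower $x(t+1)=4x(t)+u(t)$, $y=x$, with $S=1$, $v=0$, no delay, and an arbitrary weight $a_{10}(t)\in[1,2]$. There is no hidden motion.

Suppose the states consistent with the past data include a closed interval of length $1$. Let $b$ be an endpoint of largest modulus, so that $|b|\ge1/2$. The quarter of the interval next to $b$ lies between $b/2$ and $b$, so all of it is consistent with the measurement $e_{v1}=b$. Whatever the input, its image again has length $1$. By nested intervals, every causal law that does not know the weights has a run with $|x(t)|\ge1/4$ for all $t$.

**Remark 4.4.** In [6], only the sum of the two delays matters. For time-varying delays the two kinds differ sharply. If $x(t+1)=u(t-\tau(t))$ with $\tau(t)=t\bmod2$, then $x(2n+1)=x(2n+2)$ for every input. No law can then make $x(t)$ track $\cos t$. Thus the constancy of the input delays cannot be dropped either.

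## V. EXAMPLE

Consider four followers with
$$A_i=\begin{bmatrix}\alpha_i&1\\0&\alpha_i\end{bmatrix},\quad B_i=\begin{bmatrix}1\\1\end{bmatrix},\quad C_i=\begin{bmatrix}1&0\end{bmatrix},\quad S=\begin{bmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{bmatrix},$$
where $\alpha_i\ge0$ and $0<\omega<\pi$. The example of [6] has $\alpha_i=1$, $\omega=1$, and known input and communication delays equal to $1$. Each follower is controllable and observable. The matrix in Assumption 4.2 has determinant $\lambda+1-\alpha_i$, which is nonzero at $\lambda=e^{\pm\mathrm i\omega}$.

(1) *No limit on delay or instability.* Let $\omega=1$, and let the $\alpha_i\ge1$ be arbitrary. The set $\Lambda=\{\alpha_1,\dots,\alpha_4,e^{\pm\mathrm i}\}$ is nondegenerate because $\pi$ is irrational. The numbers $e^{\pm\mathrm i}$ are transcendental by Lindemann's theorem.

Let $\Theta$ be the third class in Remark 2.1, so that each follower sees one scalar sum over an unknown switching digraph. By Theorem 4.2(c), the problem is solvable for every $r_{com}$ and $r_{con}$. By Theorem 4.4, no linear law solves it when $r_{com}\ge4$, even with $\alpha_i=1$ and the fixed graph of [6].

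(2) *A finite margin.* Let $\alpha_i<1$, and take separate measurements on a fixed connected graph. The free motions are the sinusoids of frequency $\omega$. If $\omega/\pi$ is irrational, every delay bound can be tolerated.

If $\omega/\pi=k/M$ in lowest terms, any two integer zeros of a nonzero sinusoid differ by a multiple of $M$, and $\sin\omega t$ vanishes at every multiple of $M$. By Theorem 4.3, the problem is solvable exactly when $r_{com}\le M-2$.

(3) *The exceptional set is needed.* Keep $0<\alpha_i<1$ and replace $S$ by the scalar $-1$. Let every follower listen to the leader, and let follower $2$ also listen to follower $1$, all with unit scalar weights. With $r_{20}=0$ and $r_{21}=1$, the motion $s_2(t)=(-1)^t$, with all other motions zero, is hidden. The problem is unsolvable, although $\Lambda=\{-1\}$ is nondegenerate and the graph is connected.

## VI. CONCLUSION

Under the standard regulator conditions, and over any admissible class of networks, cooperative robust output regulation can be achieved without knowing the delays or the graph exactly when it can be achieved with that knowledge. The condition is the absence of a hidden motion. In the cases of Theorem 4.2 it reduces to joint connectivity, and linear laws do not attain it in general.

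The construction needs the nominal models of all followers and bounds on the delays. By (12), its memory grows at least exponentially with $N$, and we have not estimated the size of $W$. Controllers of moderate order, and regulation over a prescribed large set of plant parameters, remain open in this setting.

## APPENDIX

**Lemma A.1** ([20, Theorem 1.9]). If $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ has full row rank for every $\lambda\in\sigma(S)$, then for all $E$ and $F$ the equations $XS=AX+BY+E$ and $CX+F=0$ have a solution $(X,Y)$.

**Lemma A.2** (Skolem–Mahler–Lech [21]). Let $f(t)=\sum_lp_l(t)\lambda_l^t$ be a finite sum, where the $p_l$ are complex polynomials and the $\lambda_l$ are distinct nonzero complex numbers. Suppose no ratio of two distinct $\lambda_l$ is a root of unity. If $f$ has infinitely many zeros in $\mathbb Z^+$, then all $p_l$ are zero.

**Lemma A.3.** Let $V$ be a space of real sequences of dimension $n_0$, let $M\ge0$, and let $I\subset\mathbb Z^+$ be finite. Outside any prescribed finite set, there are distinct positive numbers $\mu_1,\dots,\mu_M$ such that, for some constant $c$,
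$$|\gamma_m|\le c\max_{t\in J}\Big|f(t)+\sum_{l=1}^M\gamma_l\mu_l^t\Big|,\qquad m=1,\dots,M,$$
for all $f\in V$, all real $\gamma_1,\dots,\gamma_M$, and all $J\subset I$ with $|J|\ge n_0+M$.

*Proof:* Suppose $\mu_1,\dots,\mu_{l-1}$ have been chosen, where $l\le M$. For each such $J$, the restrictions to $J$ of $V$ and of the sequences $\mu_1^t,\dots,\mu_{l-1}^t$ span a proper subspace of $\mathbb R^J$. Let $(\varphi_t)_{t\in J}$ be a nonzero vector orthogonal to it. The polynomial $\sum_{t\in J}\varphi_t\mu^t$ has finitely many roots, and there are finitely many sets $J$. Choose $\mu_l>0$ different from all these roots, from the earlier choices, and from the prescribed points.

By construction, on every $J$ the $M$ sequences $\mu_l^t$ are linearly independent modulo the restriction of $V$. Each $\gamma_m$ is therefore a linear function of the restriction of $f+\sum_l\gamma_l\mu_l^t$ to $J$. Take $c$ to be the largest norm of these finitely many linear functions. $\square$
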